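# A MODIFIED MANN ALGORITHM FOR MULTIVALUED DEMICONTRACTIVE MAPPINGS AND MONOTONE VARIATIONAL INEQUALITIES WITHOUT INVERSE STRONG MONOTONICITY OR CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sow proved that a modified Mann algorithm converges strongly to the minimum-norm common solution of a variational inequality for an inverse strongly monotone operator $A$ on a cone $K$ and a fixed point problem for a multivalued quasi-nonexpansive mapping $T$. We show that the same recursion, with an explicit rule for its parameters, converges strongly when $A$ is only monotone and locally bounded, with $A+N_K$ maximal monotone. In particular, $A$ may be set-valued and discontinuous. We assume that $K$ is a closed convex set containing the origin, that a common solution exists, and that $T$ is demicontractive, with $I-T$ demiclosed at zero and $F(T)$ convex. For operators of linear growth and preassigned parameters with eventually monotone ratios, we obtain a necessary and sufficient condition for convergence on the whole class. Examples show that neither the convexity of $F(T)$ nor a change in the range of the parameters can be avoided. An application to nonsmooth saddle point problems is given.

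**Keywords.** Modified Mann algorithm; Monotone operators; Multivalued demicontractive mappings; Variational inequality; Strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto $K$. An operator $A:K\to2^H$ is *monotone* if
$$\langle a-b,x-y\rangle\ge0\qquad(x,y\in K,\ a\in Ax,\ b\in Ay).$$
It is *locally bounded* if each point of $K$ has a neighborhood $U$ such that $A(U\cap K)$ is bounded. A single-valued $A$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $K$. The variational inequality for $A$ asks for $u\in K$ and $a\in Au$ with
$$\langle a,y-u\rangle\ge0\qquad(y\in K).$$
The set of all such $u$ is denoted by $VI(K,A)$.

For $T:K\to2^K$, put $F(T)=\{x\in K:x\in Tx\}$. If $T$ has nonempty closed bounded values, it is *quasi-nonexpansive* when the Hausdorff distance between $Tx$ and $Tp$ is at most $\|x-p\|$ for $x\in K$ and $p\in F(T)$. We say that $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$ imply $x\in Tx$.

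To find a point of $G:=F(T)\cap VI(K,A)$, Sow [18] proposed the recursion
$$\begin{cases}x_0\in K,\\ z_n=P_K(x_n-\theta_na_n),\quad a_n\in Ax_n,\\ y_n=\beta_nz_n+(1-\beta_n)v_n,\quad v_n\in Tz_n,\\ x_{n+1}=\alpha_n\lambda_nx_n+(1-\alpha_n)y_n,\end{cases}\tag{1.1}$$
with $\alpha_n,\beta_n,\lambda_n,\theta_n\in(0,1)$, and proved the following result.

**Theorem 1.1** (Sow [18]). *Let $K$ be a closed convex cone and let $A:K\to H$ be $\alpha$-inverse strongly monotone. Let $T$ be quasi-nonexpansive, with $I-T$ demiclosed at zero, $G\ne\emptyset$ and $Tp=\{p\}$ for $p\in G$. Suppose that $\alpha_n\to0$, $\lambda_n\to1$, $\sum\alpha_n(1-\lambda_n)=\infty$, $\liminf\beta_n(1-\beta_n)>0$ and $\theta_n\in[a,b]\subset(0,\min\{1,2\alpha\})$. Then $x_n$ and $z_n$ converge strongly to $P_G(0)$.*

Inverse strong monotonicity excludes nonzero skew linear operators and subdifferentials of nonsmooth functions. Several ways of weakening it are known.

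Extragradient methods treat the common solution problem for monotone Lipschitz $A$ by evaluating $A$ twice per step; see Zeng and Yao [19], Maingé [10], and Kraikaew and Saejung [9]. Line searches, as in [4], relax the Lipschitz condition at the price of an inner loop. Subgradient methods allow discontinuous operators, but convergence of their iterates is proved for subdifferentials [11] or under paramonotonicity assumptions [2, 5], which again exclude skew operators.

The closest results for general monotone operators concern the case $T=I$. They are the iterative regularization theorems of Bakushinskii and Polyak [3] and of Bruck [6], which require growth or boundedness conditions. Buong [8] regularizes several monotone equations at once by giving them weights of different orders, and [14] is a recent combination of penalization and regularization. The analysis in these works rests on the solutions of strongly monotone auxiliary problems. That tool is not available for a quasi-nonexpansive $T$, because $I-T$ need be neither monotone nor continuous.

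**Question.** Can (1.1), with one evaluation of $A$ and one projection per step, be made to converge strongly to $P_G(0)$ for a monotone operator that is neither continuous nor paramonotone?

We give a positive answer when $F(T)$ is convex, under the standing assumptions (H1)–(H3) of Section 2. Convexity of $F(T)$ is automatic for a quasi-nonexpansive $T$ that is single-valued or satisfies $Tp=\{p\}$ on $F(T)$. The results are expressed through
$$\varepsilon_n=\alpha_n(1-\lambda_n),\qquad\tau_n=(1-\alpha_n)\theta_n,\qquad\sigma_n=(1-\alpha_n)(1-\beta_n).\tag{1.2}$$

Theorem 3.1 is the general convergence theorem, and it contains Theorem 1.1. Theorem 3.2 gives a single parameter rule that works for every locally bounded $A$, even if $A$ is unbounded on bounded sets. Theorem 3.3 treats operators of linear growth and preassigned parameters with $\alpha_n\to0$ and eventually monotone ratios. For these, convergence on the whole class holds exactly when
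$$\sum\varepsilon_n=\infty\qquad\text{and}\qquad\varepsilon_n\sigma_n\ll\tau_n^2\ll\varepsilon_n\ll\sigma_n,$$
where $s_n\ll t_n$ means $s_n/t_n\to0$. To our knowledge, Theorem 3.1(a) and Theorems 3.2 and 3.3 are new.

The proof replaces the auxiliary problems by weighted means of the iterates over suitable intervals. Testing means against the graph of a monotone operator is an idea of Bruck [7]. Scaling a step by the size of $a_n$ is familiar from subgradient methods [1], and comparing explicit with implicit steps is classical in semigroup theory; see [13].

## 2. Preliminaries

Let $N_K$ be the normal cone operator of $K$. Put $M=A+N_K$, with $Mx=\emptyset$ for $x\notin K$. Our standing assumptions are as follows.

**(H1)** $0\in K$, the operator $A:K\to2^H$ is monotone with nonempty values, and $M$ is maximal monotone.

**(H2)** $T:K\to2^K$ has nonempty values, $I-T$ is demiclosed at zero, and $G\neq\emptyset$.

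**(H3)** $T$ is demicontractive relative to $G$: there is $k\in[0,1)$ such that
$$\|v-p\|^2\le\|x-p\|^2+k\|x-v\|^2\qquad(x\in K,\ v\in Tx,\ p\in G).\tag{2.1}$$

Since $0\in K$, the iterates (1.1) remain in $K$. The set $VI(K,A)=M^{-1}(0)$ is closed and convex. By Minty's theorem [12], the resolvent $(I+\tau M)^{-1}$ is defined on all of $H$ for every $\tau>0$.

**Lemma 2.1** (Rockafellar [15, 16]). *In each of the following cases, $M$ is maximal monotone and $A$ is locally bounded:*

1. *$A:K\to H$ is monotone and continuous;*
2. *$A$ is the restriction to $K$ of a maximal monotone operator whose domain contains $K$ in its interior.*

In particular, the data of Theorem 1.1 satisfy (H1)–(H3) with $k=0$.

**Lemma 2.2.** *The sets $F(T)$ and $G$ are closed, $G$ is convex, and*
$$(1-k)\|x-v\|\le2\|x-p\|\qquad(x\in K,\ v\in Tx,\ p\in G).\tag{2.2}$$
*If (2.1) holds for all $p\in F(T)$, then $F(T)$ is convex.*

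*Proof.* Closedness follows from (H2). Inequality (2.1) is equivalent to
$$(1-k)\|x-v\|^2\le2\langle x-v,x-p\rangle,$$
which gives (2.2). The right side is affine in $p$. So if $x$ is a convex combination of two points $p$ for which (2.1) holds, we may put $p=x$ and obtain $Tx=\{x\}$. This proves both convexity statements. □

The next lemma is the usual estimate for a projected step.

**Lemma 2.3.** *Let $x\in K$, $a\in Ax$, $\theta>0$, $s\in(0,1]$ and $\hat x=(1-s)x+sP_K(x-\theta a)$. If $w\in My$, then*
$$\|\hat x-y\|^2\le\|x-y\|^2-2s\theta\langle w,x-y\rangle+\theta^2\|a\|^2.$$

*Proof.* Since $y\in K$,
$$\|P_K(x-\theta a)-y\|^2\le\|x-y\|^2-2\theta\langle a,x-y\rangle+\theta^2\|a\|^2.$$
Also $a\in Mx$, so $\langle a,x-y\rangle\ge\langle w,x-y\rangle$. The convexity of $\|\cdot\|^2$ finishes the proof. □

The following lemma does not assume that $\sum\theta_n\|a_n\|$ is finite. This will let us dispense with boundedness of $A$ on bounded sets.

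**Lemma 2.4.** *Let $x_n\in K$, $a_n\in Ax_n$, $\theta_n>0$, $s_n\in(0,1]$ and $\hat x_n=(1-s_n)x_n+s_nP_K(x_n-\theta_na_n)$. If*
$$\sum\theta_n<\infty,\qquad\sum\theta_n^2\|a_n\|^2<\infty,\qquad\sum\|x_{n+1}-\hat x_n\|<\infty,$$
*then $\{x_n\}$ converges strongly.*

*Proof.* Fix $m$. Put $u_m=x_m$, $w_m=a_m$ and, for $n\ge m$,
$$u_{n+1}=(I+s_n\theta_nM)^{-1}u_n,\qquad w_{n+1}=\frac{u_n-u_{n+1}}{s_n\theta_n}\in Mu_{n+1}.$$
Monotonicity gives $\langle w_n-w_{n+1},w_{n+1}\rangle\ge0$, so $\|w_{n+1}\|\le\|w_n\|$. Hence $\|u_{n+1}-u_n\|\le\theta_n\|a_m\|$, and $\{u_n\}$ converges strongly.

Apply Lemma 2.3 with $y=u_{n+1}$ and $w=w_{n+1}$, and complete the square:
$$\|\hat x_n-u_{n+1}\|^2\le\|x_n-u_{n+1}-s_n\theta_nw_{n+1}\|^2+\theta_n^2\|a_n\|^2=\|x_n-u_n\|^2+\theta_n^2\|a_n\|^2.$$
Induction and Minkowski's inequality give
$$\|x_n-u_n\|\le\Big(\sum_{j=m}^{n-1}\theta_j^2\|a_j\|^2\Big)^{1/2}+\sum_{j=m}^{n-1}\|x_{j+1}-\hat x_j\|\le R_m,$$
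where $R_m$ is the same expression with both sums extended to infinity. Thus $\limsup_{n,l\to\infty}\|x_n-x_l\|\le2R_m$. Since $R_m\to0$, the sequence is Cauchy. □

Finally, summation by parts shows that if $\delta_n\ge0$ and $0\le D_n\le D$, then
$$\sum_{n=m}^{l}\delta_n(D_n-D_{n+1})\le D\Big(\delta_m+\sum_{n\ge m}|\delta_{n+1}-\delta_n|\Big).\tag{2.3}$$

## 3. Main Results

We use the notation (1.2) and put $\delta_n=\varepsilon_n/\tau_n$. The recursion can be written as
$$x_{n+1}=\hat x_n-\varepsilon_nx_n+\sigma_n(v_n-z_n),\qquad\hat x_n=\alpha_nx_n+(1-\alpha_n)z_n.\tag{3.1}$$
The selections $a_n$ and $v_n$ are arbitrary. In the first theorem the parameters may depend on the iterates. The letters $c$ and $C$ denote positive constants independent of $n$.

**Theorem 3.1.** *Assume (H1)–(H3), and let $\{x_n\}$ be generated by (1.1). Suppose that*

(i) *$\alpha_n\to0$ and $\sum\varepsilon_n=\infty$;*

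(ii) *$\liminf\beta_n>k$, $\varepsilon_n/\sigma_n\to0$ and $\delta_n\to0$.*

*Suppose also that one of the following holds:*

(a) *$F(T)$ is convex and*
$$\frac{\theta_n^2\|a_n\|^2}{\varepsilon_n}\to0,\qquad\frac{\varepsilon_n\sigma_n}{\tau_n^2}\to0,\qquad\sum|\delta_{n+1}-\delta_n|<\infty;$$

(b) *$A$ is $\alpha$-inverse strongly monotone and $\limsup\theta_n<2\alpha$.*

*Then $\{x_n\}$ and $\{z_n\}$ converge strongly to $P_G(0)$.*

Case (a) is the main assertion. Case (b) is of a familiar type. We include it because it contains Theorem 1.1 and shares most of the proof.

*Proof.* Put $p=P_G(0)$, $d_n=\|x_n-p\|^2$ and $r_n=\|z_n-v_n\|$. All estimates below are for sufficiently large $n$.

**Step 1. Basic inequalities and boundedness.** We first show that
$$\|z_n-p\|^2\le d_n-c\theta_ng_n+\varepsilon_n\eta_n\tag{3.2}$$
for suitable $g_n\ge0$ and $0\le\eta_n\to0$.

In case (a), apply Lemma 2.3 with $s=1$, $y=p$ and $w=0$. This gives (3.2) with $g_n=0$ and $\eta_n=\theta_n^2\|a_n\|^2/\varepsilon_n$.

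In case (b), choose $\rho\in(0,1)$ with $\theta_n\le2\alpha\rho^2$, and put $b_n=Ax_n-Ap$. The projection inequality and inverse strong monotonicity give
$$\begin{aligned}\|z_n-p\|^2&\le d_n-\|x_n-z_n\|^2-2\theta_n\langle Ax_n,z_n-p\rangle\\&\le d_n-\|x_n-z_n\|^2-2\theta_n\langle Ap,z_n-p\rangle-2\alpha\theta_n\|b_n\|^2+2\theta_n\|b_n\|\|x_n-z_n\|.\end{aligned}$$
The last term is at most $\rho\|x_n-z_n\|^2+2\alpha\rho\theta_n\|b_n\|^2$. Since $\theta_n<1$, we obtain (3.2) with $\eta_n=0$ and
$$g_n=\|x_n-z_n\|^2+\|Ax_n-Ap\|^2+\langle Ap,z_n-p\rangle.$$
Each of these three terms is nonnegative.

In both cases, (2.1) gives
$$\|y_n-p\|^2\le\|z_n-p\|^2-(1-\beta_n)(\beta_n-k)r_n^2.$$
Moreover,
$$x_{n+1}-p=\alpha_n\lambda_n(x_n-p)+(1-\alpha_n)(y_n-p)+\varepsilon_n(-p)$$
is a convex combination. Hence
$$d_{n+1}\le(1-\varepsilon_n)d_n+\varepsilon_n(\|p\|^2+\eta_n)-c(\tau_ng_n+\sigma_nr_n^2).\tag{3.3}$$
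Using $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ with $y=-\varepsilon_np$, we also obtain
$$d_{n+1}\le(1-\varepsilon_n)d_n+\varepsilon_n\eta_n+2\varepsilon_n\langle p,p-x_{n+1}\rangle.\tag{3.4}$$
By (3.3), $\{x_n\}$ is bounded and $d_{n+1}\le d_n+C_0\varepsilon_n$, where $C_0=\|p\|^2+1$. By (3.2) and (2.2), $\{z_n\}$ and $\{r_n\}$ are bounded too.

**Step 2. Choice of the means.** Suppose that $L:=\limsup d_n>0$. Choose $n_i\to\infty$ with $d_{n_i}\to L$, and put $h=L/(2C_0)$. Let $m_i$ be the largest integer such that
$$h_i:=\sum_{n\in J_i}\varepsilon_n\ge h,\qquad J_i=\{m_i,\dots,n_i-1\}.$$
By (i), $m_i$ exists for large $i$, $m_i\to\infty$ and $h_i\to h$. After passing to a subsequence,
$$X_i:=\frac1{h_i}\sum_{n\in J_i}\varepsilon_nx_n\rightharpoonup X.$$

Summing (3.3) over $J_i$ gives
$$\sum_{n\in J_i}(\tau_ng_n+\sigma_nr_n^2)\le C.\tag{3.5}$$
Put $e_n=g_n+r_n^2+\|x_n-z_n\|^2$. In case (a) we have $\|x_n-z_n\|\le\theta_n\|a_n\|\to0$, and in case (b) we have $\|x_n-z_n\|^2\le g_n$. Therefore (3.5) and (ii) imply
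$$\sum_{n\in J_i}\varepsilon_ne_n\to0.\tag{3.6}$$
By (3.1) and the Cauchy–Schwarz inequality, it follows that $\sum_{n\in J_i}\varepsilon_n\|x_{n+1}-x_n\|\to0$. Summing (3.4), we get
$$d_{n_i}-d_{m_i}+\sum_{n\in J_i}\varepsilon_nd_n\le2h_i\langle p,p-X_i\rangle+o(1).$$
Here $\limsup d_{m_i}\le L$. For $n\in J_i$ we have $d_n\ge d_{n_i}-C_0h_i$, and this lower bound tends to $L/2$. Consequently
$$\langle p,p-X\rangle\ge L/4>0.$$
Since $p=P_G(0)$, this implies $X\notin G$. The next two steps show that $X\in G$.

**Step 3. The fixed point condition.** Let $Q=F(T)$ in case (a) and $Q=G$ in case (b). The set $Q$ is closed and convex. We claim that
$$e_{l_i}\to0\ \text{ and }\ x_{l_i}\rightharpoonup z\quad\Longrightarrow\quad z\in Q.\tag{3.7}$$
Indeed, $z_{l_i}\rightharpoonup z$ and $d(z_{l_i},Tz_{l_i})\le r_{l_i}\to0$, so $z\in F(T)$. In case (b) we also have $Ax_{l_i}\to Ap$ and $\langle Ap,z-p\rangle=0$. Then
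$$\alpha\|Ax_{l_i}-Az\|^2\le\langle Ax_{l_i}-Az,x_{l_i}-z\rangle\to0,$$
so $Az=Ap$. Hence $\langle Az,y-z\rangle=\langle Ap,y-p\rangle\ge0$ for all $y\in K$. This proves (3.7).

Put $q=P_QX$ and $u=X-q$, and suppose that $u\ne0$. We have $\langle u,X_i-q\rangle\to\|u\|^2$, and $\{x_n\}$ is bounded. So for large $i$, the sum of $\varepsilon_n$ over those $n\in J_i$ with $\langle u,x_n-q\rangle\ge\|u\|^2/2$ is bounded away from zero. By (3.6), we can choose such indices $l_i$ with $e_{l_i}\to0$.

A weak cluster point $z$ of $\{x_{l_i}\}$ belongs to $Q$ by (3.7), and it satisfies $\langle X-q,z-q\rangle>0$. This contradicts $q=P_QX$. Thus $X\in Q$.

**Step 4. The variational inequality in case (a).** Fix $y\in K$ and $w\in My$, and put $D_n=\|x_n-y\|^2$. Lemma 2.3, (3.1) and boundedness give
$$2\tau_n\langle w,x_n-y\rangle\le D_n-D_{n+1}+C(\varepsilon_n+\sigma_nr_n).$$
Multiply by $\delta_n$ and sum over $J_i$:
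$$2h_i\langle w,X_i-y\rangle\le\sum_{n\in J_i}\delta_n(D_n-D_{n+1})+C\sum_{n\in J_i}\delta_n\varepsilon_n+C\sum_{n\in J_i}\delta_n\sigma_nr_n.$$
The first sum has upper limit at most zero by (2.3). The second tends to zero because $\delta_n\to0$. For the third, (3.5) gives
$$\Big(\sum_{n\in J_i}\delta_n\sigma_nr_n\Big)^2\le\sum_{n\in J_i}\delta_n^2\sigma_n\sum_{n\in J_i}\sigma_nr_n^2\le C\sum_{n\in J_i}\varepsilon_n\,\frac{\varepsilon_n\sigma_n}{\tau_n^2}\to0.$$
Therefore $\langle w,y-X\rangle\ge0$ whenever $w\in My$. By maximality, $0\in MX$, that is, $X\in VI(K,A)$.

In both cases $X\in G$, contrary to Step 2. Hence $x_n\to p$, and (3.2) gives $z_n\to p$. □

We now give a rule that meets these conditions without using any constant attached to $A$ or $T$.

**Theorem 3.2.** *Assume (H1)–(H3) and let $A$ be locally bounded. Suppose that $F(T)$ is convex or that $A$ is inverse strongly monotone. In (1.1), take $\alpha_0\in(0,1)$ and*
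$$\theta_n=\frac{\alpha_n^2}{1+\|a_n\|^2},\qquad\beta_n=\lambda_n=1-\theta_n,\qquad\frac1{\alpha_{n+1}}=\frac1{\alpha_n}+\theta_n.\tag{3.8}$$
*Then $\{x_n\}$ and $\{z_n\}$ converge strongly to $P_G(0)$.*

*Proof.* The sequence $\{\alpha_n\}$ is decreasing, and
$$\varepsilon_n=\alpha_n\theta_n,\qquad\sigma_n=\tau_n,\qquad\delta_n=\frac{\alpha_n}{1-\alpha_n},\qquad\frac{\theta_n^2\|a_n\|^2}{\varepsilon_n}\le\alpha_n.\tag{3.9}$$

Suppose that $\sum\theta_n<\infty$. Then $\beta_n\to1$ and $\inf\alpha_n>0$. The derivation of (3.2) and (3.3) with $g_n=0$ and $\eta_n=\theta_n^2\|a_n\|^2/\varepsilon_n$ used only (H1)–(H3) and $\liminf\beta_n>k$. Here $\eta_n\le1$, so $\{x_n\}$, $\{z_n\}$ and $\{r_n\}$ are bounded.

By (3.1), $\|x_{n+1}-\hat x_n\|\le C\theta_n$. Also $\theta_n^2\|a_n\|^2\le\theta_n$. Lemma 2.4 shows that $\{x_n\}$ converges strongly to a point of $K$. Local boundedness then makes $\{a_n\}$ bounded, and (3.8) gives $\inf\theta_n>0$. This is a contradiction.

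Thus $\sum\theta_n=\infty$. It follows that $\alpha_n\to0$, $\theta_n\to0$ and $\beta_n\to1$. Moreover,
$$\sum_{n<N}\varepsilon_n\ge\sum_{n<N}\log(1+\alpha_n\theta_n)=\log\frac{\alpha_0}{\alpha_N}\to\infty.$$
By (3.9), $\varepsilon_n/\sigma_n=\varepsilon_n\sigma_n/\tau_n^2=\delta_n$ decreases to zero, and $\theta_n^2\|a_n\|^2/\varepsilon_n\to0$. Theorem 3.1 applies. □

Next we consider parameters fixed in advance. We call them *regular* if $\alpha_n\to0$ and each of the sequences
$$\frac{\varepsilon_n}{\tau_n},\qquad\frac{\tau_n}{\sigma_n},\qquad\frac{\varepsilon_n}{\sigma_n},\qquad\frac{\tau_n^2}{\varepsilon_n},\qquad\frac{\varepsilon_n\sigma_n}{\tau_n^2}$$
is eventually monotone. We say that $A$ has *linear growth* if $\|a\|\le C(1+\|x\|)$ for all $x\in K$ and $a\in Ax$.

**Theorem 3.3.** *For regular parameters, the following statements are equivalent.*

1. *Every sequence (1.1) converges strongly to $P_G(0)$ whenever (H1)–(H3) hold, $F(T)$ is convex and $A$ has linear growth.*
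2. *Every sequence (1.1) converges to $P_G(0)$ whenever $K=H=\mathbb R^2$, $A$ is affine and monotone, $T$ is the projection onto an affine subspace, and $G\ne\emptyset$.*
3. *$\sum\varepsilon_n=\infty$ and $\varepsilon_n\sigma_n\ll\tau_n^2\ll\varepsilon_n\ll\sigma_n$.*

*Proof.* It is clear that (1) implies (2).

Assume (3). Then
$$\sigma_n=\frac{\varepsilon_n\sigma_n}{\tau_n^2}\cdot\frac{\tau_n^2}{\varepsilon_n}\to0,\qquad\delta_n^2=\frac{\varepsilon_n}{\sigma_n}\cdot\frac{\varepsilon_n\sigma_n}{\tau_n^2}\to0.$$
So $\beta_n\to1$, and $\{\delta_n\}$ has bounded variation by regularity. Linear growth gives $\eta_n=\theta_n^2\|a_n\|^2/\varepsilon_n\le o(1)(1+d_n)$. Hence (3.3), with $g_n=0$, yields
$$d_{n+1}\le(1-\varepsilon_n/2)d_n+\varepsilon_n(\|p\|^2+1)$$
for large $n$. Therefore $\{d_n\}$ is bounded and $\eta_n\to0$. Theorem 3.1(a) gives (1).

Assume (2). For $A=0$ and $T=I$, we have $x_{n+1}=(1-\varepsilon_n)x_n$ and $P_G(0)=0$. Thus $E_N:=\sum_{n<N}\varepsilon_n\to\infty$.

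Identify $\mathbb R^2$ with $\mathbb C$. In each of the remaining tests $G=\{-1\}$. We write $x_n+1=\xi_n+i\zeta_n$, so that $\xi_n,\zeta_n\to0$. By regularity, each of the five ratios has a limit in $[0,\infty]$.

*First test.* Take $A=0$ and $T\equiv-1$, or take $Ax=x+1$ and $T=I$. Then
$$\xi_{n+1}-\xi_n=\varepsilon_n(1-\xi_n)-\pi_n\xi_n,$$
with $\pi_n=\sigma_n$ or $\pi_n=\tau_n$, respectively. If $\lim\varepsilon_n/\pi_n>0$, the right side is eventually at least $\varepsilon_n/2$, which is impossible. Hence $\varepsilon_n/\sigma_n\to0$ and $\delta_n\to0$.

*Second test.* Take $T=I$ and $Ax=iL(x+1)$ with $L>0$. At step $n$, the difference of two runs is multiplied by the nonzero number $1-\varepsilon_n-iL\tau_n$. Its squared modulus is at least $1-2\varepsilon_n+L^2\tau_n^2$. If $\lim\tau_n^2/\varepsilon_n>0$ and $L$ is large, this is eventually at least $1$, so runs with different starting points cannot have the same limit. Hence $\tau_n^2/\varepsilon_n\to0$.

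*Third test.* Take $Ax=i(x+1)$ and $Tx=\operatorname{Re}x$. Then (3.1) becomes
$$\xi_{n+1}=\xi_n+\varepsilon_n(1-\xi_n)+\tau_n\zeta_n,\qquad\zeta_{n+1}=(1-\varepsilon_n-\sigma_n)\zeta_n-\beta_n\tau_n\xi_n.$$
Summing the first equation, and using $\xi_n\to0$ and $E_N\to\infty$, we obtain
$$\liminf_{N\to\infty}\frac1{E_N}\sum_{n<N}\tau_n|\zeta_n|\ge1.\tag{3.10}$$
Since $\varepsilon_n+\sigma_n\le1$, the second equation gives
$$|\zeta_{n+1}|\le(1-\sigma_n)|\zeta_n|+\tau_n|\xi_n|.\tag{3.11}$$

Suppose that $\lim\varepsilon_n\sigma_n/\tau_n^2>0$. Then $\tau_n^2/\sigma_n\le C\varepsilon_n$ and $\tau_n/\sigma_n\le C\delta_n$. In particular, the eventually monotone sequence $\{\tau_n/\sigma_n\}$ has bounded variation. By (3.11),
$$\tau_n|\zeta_n|\le\frac{\tau_n}{\sigma_n}\big(|\zeta_n|-|\zeta_{n+1}|\big)+C\varepsilon_n|\xi_n|.$$
Now (2.3) yields $\sum_{n<N}\tau_n|\zeta_n|=o(E_N)$, contrary to (3.10). Thus $\varepsilon_n\sigma_n/\tau_n^2\to0$, and (3) holds. □

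**Corollary 3.4.** *Let $r,s,t,b>0$ and*
$$\alpha_n=(n+2)^{-r},\quad1-\lambda_n=(n+2)^{-s},\quad\theta_n=(n+2)^{-t},\quad1-\beta_n=(n+2)^{-b}.$$
*Then statement (1) of Theorem 3.3 holds if and only if*
$$r+s\le1\qquad\text{and}\qquad b<r+s<2t<b+r+s.$$

*Proof.* Each of the five ratios has the form $f(n+2)$, where $f(x)=x^\gamma(1-x^{-r})^j$. The logarithmic derivative of $f$ eventually has constant sign, so the parameters are regular. The stated inequalities are condition (3). □

For example, one may take $r=1/3$ and $s=t=b=2/3$.

In Theorems 3.2 and 3.3 the successful parameters satisfy $\beta_n\to1$, which Theorem 1.1 forbids. The next result shows that the condition on $\beta_n$ in Theorem 1.1 cannot be kept for monotone operators, even with irregular preassigned parameters.

**Proposition 3.5.** *Let the four parameter sequences be preassigned in $(0,1)$, with $\alpha_n\to0$ and $\limsup\beta_n<1$. Let $K=H=\mathbb C$ and $Ax=i(x+1)$. Then, for $T=I$ or for $T=\operatorname{Re}$, some sequence (1.1) fails to converge to the unique point $-1$ of $G$.*

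*Proof.* Suppose that all these sequences converge to $-1$. For $T=I$, comparing two runs gives
$$\prod_{n<N}(1-\varepsilon_n)^2(1+\tau_n^2)\le\prod_{n<N}|1-\varepsilon_n-i\tau_n|^2\to0.$$
Take logarithms and use $\sup\varepsilon_n<1$ and $\log(1+\tau_n^2)\ge\tau_n^2/2$. We find that $E_N\to\infty$ and $\sum_{n<N}\tau_n^2=O(E_N)$.

For $T=\operatorname{Re}$, the relations (3.10) and (3.11) hold, since their derivation did not use regularity. There is $c\in(0,1)$ with $\sigma_n\ge c$ for all $n$. Hence
$$\zeta_{n+1}^2\le(1-c)\zeta_n^2+c^{-1}\tau_n^2\xi_n^2.$$
Summing and using $\xi_n\to0$, we get $\sum_{n<N}\zeta_n^2=o(E_N)$. The Cauchy–Schwarz inequality then gives $\sum_{n<N}\tau_n|\zeta_n|=o(E_N)$, contrary to (3.10). □

**Remark 3.6.** For a general monotone operator, the convexity of $F(T)$ cannot be omitted, however the parameters are chosen. Let $K=H=\mathbb R\times\mathbb C$ and $p=(-1,0)$. Writing $x-p=(s,w)$, define
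$$Ax=(0,iw),\qquad\Lambda=\{(s,w):s=|w|\},\qquad Tx=p+\{e\in\Lambda:\|e\|\le\|x-p\|\}.$$
The operator $A$ is affine and monotone. The mapping $T$ has compact values and is nonexpansive in the Hausdorff metric. We have $F(T)=p+\Lambda$, $G=\{p\}$ and $Tp=\{p\}$, so (H1)–(H3) hold with $k=0$.

Start at $x_0=0$. Write $x_n-p=(s_n,w_n)$ and $w_n=|w_n|\omega_n$ with $|\omega_n|=1$, and select
$$v_n=p+\frac{\|z_n-p\|}{\sqrt2}(1,\omega_n)\in Tz_n.$$
The linear functional $\ell_n(s,w)=s+\operatorname{Re}(\bar\omega_nw)$ has norm $\sqrt2$, and
$$\ell_n(v_n-p)=\sqrt2\,\|z_n-p\|\ge\ell_n(z_n-p)=\ell_n(x_n-p)=s_n+|w_n|.$$
Therefore
$$s_{n+1}+|w_{n+1}|\ge\ell_n(x_{n+1}-p)\ge(1-\varepsilon_n)(s_n+|w_n|)+\varepsilon_n.$$
It follows that $s_n+|w_n|\ge1$ for all $n$, so $x_n\not\to p$.

## 4. The Application

In [18], Theorem 1.1 is applied to the minimization of a convex function with Lipschitz gradient. Theorem 3.2 allows us to treat minimax problems with no differentiability.

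Let $H=H_1\times H_2$ be a product of real Hilbert spaces. Let $K=K_1\times K_2$, where each $K_j\subset H_j$ is closed and convex and contains the origin. Let $\Phi:H\to\mathbb R$ be continuous, convex in its first variable and concave in its second.

**Problem 4.1.** Find $(u^*,w^*)\in K$ such that
$$\Phi(u^*,w)\le\Phi(u^*,w^*)\le\Phi(u,w^*)\qquad((u,w)\in K).$$

**Problem 4.2.** Given $T:K\to2^K$, find $x\in K$ such that $x\in Tx$.

Let $\Omega_1$ and $\Omega_2$ be the respective solution sets.

**Lemma 4.3** (Rockafellar [17]). *The operator*
$$A_\Phi(u,w)=\partial\big(\Phi(\cdot,w)\big)(u)\times\partial\big(-\Phi(u,\cdot)\big)(w)$$
*is maximal monotone, and its domain is $H$.*

**Theorem 4.4.** *Let $T$ have nonempty values, let $I-T$ be demiclosed at zero, and let (2.1) hold for some $k\in[0,1)$ and all $p\in F(T)$. Suppose that $\Omega_1\cap\Omega_2\ne\emptyset$. Then the sequences $\{x_n\}$ and $\{z_n\}$ generated by (1.1) and (3.8), with $a_n\in A_\Phi x_n$, converge strongly to the point of least norm in $\Omega_1\cap\Omega_2$.*

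*Proof.* Let $A$ be the restriction of $A_\Phi$ to $K$. By Lemmas 4.3 and 2.1, $A$ is locally bounded and (H1) holds. The optimality conditions for the continuous convex functions $\Phi(\cdot,w^*)$ on $K_1$ and $-\Phi(u^*,\cdot)$ on $K_2$ show that $VI(K,A)=\Omega_1$. The set $F(T)=\Omega_2$ is convex by Lemma 2.2. Theorem 3.2 gives the conclusion. □

**Remark 4.5.** With $H_2=\{0\}$, Theorem 4.4 covers the minimization over $K$ of any continuous convex function on $H$. For a nonzero bilinear $\Phi$, the operator $A_\Phi$ is skew, so it is neither inverse strongly monotone nor paramonotone.
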